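\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}

\title{Last-Iterate Convergence at Rate $t^{-1/2}$\\
in Convex--Concave Games with Observed Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unknown games with continuous actions in which a round reveals
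the actions taken and one noisy loss per player. For matrix games, this
feedback was recently shown to allow last-iterate convergence at the optimal
rate $t^{-1/2}$. We prove that the same rate is attainable in every bounded,
continuous convex--concave game, with no smoothness, Lipschitz, or strong
convexity assumption. In total dimension $d$, our algorithm plays independent
mixed strategies whose duality gap is $\tO(d^{21/8}/\sqrt t)$ in all rounds,
with high probability. The previous rate over general convex sets was
$t^{-1/4}$, even for bilinear payoffs. Given a horizon, our guarantee extends
to the Nash gap of socially convex games with any number of players. It is
essential to evaluate the mixed strategies: we show that the gap of the
realized actions cannot decay faster than $t^{-1/4}$. The algorithm follows a
path of entropy-regularized equilibria among Gaussian strategies. The main
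step of the analysis shows that the game is strongly monotone near this path,
in the geometry in which samples from one Gaussian can be reweighted to
another.
\end{abstract}

\section{Introduction}\label{sec:intro}

Convex--concave games are the standard model of zero-sum competition with
continuous decisions, such as prices, quantities, or allocations of a
resource. When the payoff function is unknown and can only be sampled, the
players have to learn an equilibrium by playing. No-regret learning makes the
time average of their play approach equilibrium. A last-iterate guarantee asks
for more: the strategies in use should be hard to exploit in every round, so
all exploration must take place within strategies that are already nearly
optimal.

For matrix games, this requirement is now well understood when the players
see each other's actions. \citet{hait} proved that the duality gap of the
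played strategies can decay as $t^{-1/2}$. \citet{zhang} then obtained the
minimax rate $\tO(\sqrt{d/t})$ for $d$ actions. In that setting, last-iterate
convergence costs only logarithmic factors.

Both results rely on the action sets being finite. The first estimates the
payoff matrix entry by entry, and the second uses estimates whose variance
grows with the number of actions. Applying either to a discretization of a
convex body gives an exponent of $t$ that tends to zero with the dimension.
Methods designed for continuous actions, which do not use the opponent's
action, reach $t^{-1/4}$ for bilinear payoffs \citep{maiti}. Bandit convex
optimization offers $\sqrt T$ regret \citep{bubeck,lattimore,fokkema}, but
regret says nothing about an individual round. This leaves the following
question.
\begin{quote}
\emph{Is the last-iterate rate $t^{-1/2}$ special to matrix games, or does it
hold in all convex--concave games, with polynomial dependence on the
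dimension?}
\end{quote}

\begin{table}[t]
\centering\small
\caption{Last-iterate rates under bandit feedback. Here $d$ is the number of
actions in a matrix game and the dimension otherwise. The first row shows only
the dependence on $t$. In the last row, all players' losses are observed and
the horizon is given.}
\label{tab:comparison}
\begin{tabular}{@{}llcc@{}}
\toprule
Work & Games & Opponent actions & Gap at round $t$\\
\midrule
\citet{maiti} & Bilinear, convex sets & Unobserved & $\tO(t^{-1/4})$\\
\citet{hait} & Matrix & Observed & $\tO(d^2/\sqrt t)$\\
\citet{zhang} & Matrix & Observed & $\tO(\sqrt{d/t})$\\
\midrule
\textbf{Theorem~\ref{thm:anytime}} & \textbf{Convex--concave} & Observed
 & $\tO(d^{21/8}/\sqrt t)$\\
\textbf{Theorem~\ref{thm:main}} & \textbf{Socially convex, $N$ players}
 & Observed & $\tO(d^{21/8}/\sqrt t)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our results.}
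The rate holds in general. For every continuous convex--concave payoff with
values in $[-1,1]$, on convex bodies of total dimension $d$, we construct
played strategies $P_t$ such that, with probability at least $1-\delta$,
\[
 \Gap(P_t)\le \frac{C\,d^{21/8}}{\sqrt t}\,\log^{13}\!\frac{dt}{\delta}
 \qquad\text{for all }t\ge1
\]
(Theorem~\ref{thm:anytime}). The players sample independently, and the horizon
is not needed. The exponent of $t$ is optimal. To our knowledge, this is the
first such guarantee for convex--concave games, and it is new already for
bilinear games over convex sets.

We derive it from a theorem about $N$-player socially convex games
(Theorem~\ref{thm:main}), a class that also contains zero-sum polymatrix games
and linear Cournot competition. Over a given horizon, each player uses a single
truncated Gaussian at a time and changes it only $\tO(d^{3/4})$ times.

As in the work on matrix games, the gap is that of the mixed strategies from
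which actions are drawn. This is unavoidable: the gap of the realized action
pair cannot be $o(t^{-1/4})$, even in a bilinear game on a square
(Proposition~\ref{prop:pure}). We do not claim that the exponent of $d$ is
optimal. Table~\ref{tab:comparison} lists the closest results.

\paragraph{Technical ideas.}
We take from \citet{zhang} the idea of running auxiliary learners on data
generated by other, safer strategies, and using the observed actions to correct
for the difference. This works only while the auxiliary and played
distributions have a bounded density ratio. In a continuous space, we must
therefore find strategies that are nearly optimal and yet wide enough to cover
the next, more accurate, solution.

We use equilibria of the entropy-regularized game \emph{restricted to Gaussian
strategies}. At temperature $\lambda$, the optimality condition for a player's
covariance says that the averaged Hessian of its loss is $\lambda$ times the
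inverse covariance. Thus the covariance adapts to whatever kinks and flat
directions the loss has. We show that this identity makes the regularized game
strongly monotone on a neighborhood in which density ratios are bounded.
Samples from the current profile then suffice to solve the game at a slightly
lower temperature.

Being close to that solution is not enough, because a player's gap can be far
more sensitive to the opponent's parameters than to its own. We therefore drive
the regularized \emph{gradient} to zero, using recursive regularization
\citep{allenzhu,chenluo}. A small gradient certifies both that the profile is
safe to play and that the next step is well conditioned.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, $\Ball$ for the unit ball, and $\sym B=(B+B^\top)/2$. The
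notation $\tO$ omits logarithmic factors. A subscript $i$ selects the block of
player $i$, and $-i$ selects the remaining blocks.

\paragraph{Problem formulation.}
There are $N\ge2$ players. Player $i$ has a known convex body
$\X_i\subset\mathbb R^{d_i}$ and an unknown continuous loss
$f_i:\X\to[-1,1]$, where $\X=\prod_i\X_i$ and $d=\sum_i d_i$. We assume that
the game is \emph{socially convex} \citep{evendar}:
\begin{equation}\label{eq:social}
 f_i\text{ is convex in }x_i\text{ and concave in }x_{-i},
 \qquad \sum_i f_i\text{ is convex}.
\end{equation}
A convex--concave game is the case $N=2$ and $f_2=-f_1$. The problem is
invariant under affine changes of each player's coordinates. By John's theorem,
we may therefore assume that every $\X_i$ contains the unit ball and that
$\X\subseteq d\Ball$.

In round $t$, each player chooses a distribution $P_{t,i}$ on $\X_i$ from the
common history $\mathcal F_{t-1}$. The action profile $X_t$ is drawn from the
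product $P_t=\bigotimes_iP_{t,i}$. Everyone then sees $X_t$ and a vector
$R_t\in[-1,1]^N$ with
\[
 \E[R_{t,i}\mid\mathcal F_{t-1},X_t]=f_i(X_t).
\]
In a two-player zero-sum game, $R_t$ amounts to one number, and this is the
feedback used by \citet{hait} and \citet{zhang}. For a product distribution
$P$, let
\[
 \Gap(P)=\sum_{i=1}^N\Bigl(\E_Pf_i(X)-\min_{z\in\X_i}\E_Pf_i(z,X_{-i})\Bigr)
 \in[0,2N].
\]
This is the total gain available from unilateral deviations. In a two-player
zero-sum game it is the duality gap, which is at most $2$ and is jointly convex
in the two mixed strategies. We seek one high-probability event on which
$\Gap(P_t)$ is small for every $t$.

\section{Algorithm}\label{sec:algorithm}

The algorithm takes a horizon $T$ and a confidence level $\delta\in(0,1)$. It
runs in epochs, each with a temperature $\lambda$ and a fixed Gaussian profile.
While that profile is played, an auxiliary iteration searches nearby for the
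next one. The temperature is then lowered.

\paragraph{Gaussian strategies and local coordinates.}
An \emph{anchor} is a pair $(\mu,S)$, where $\mu\in\mathbb R^d$ and $S$ is
invertible and block diagonal, with one block per player. To play it, player
$i$ draws $\mu_i+S_i\xi_i$ with $\xi_i$ standard Gaussian. It uses this point if
it lies in $\X_i$, and the origin otherwise. We denote the resulting profile by
$\widetilde P_{\mu,S}$.

Nearby Gaussians are indexed by $\theta=(u,U)$, where $u\in\mathbb R^d$ and $U$
is symmetric and block diagonal. We use the norm
$\|\theta\|^2=\|u\|^2+\|U\|_F^2$. For a scale $\gamma>0$, put
\begin{equation}\label{eq:chart}
 A_\theta=I+\gamma U,\qquad X_\theta=\mu+S(u+A_\theta\xi),
 \qquad \xi\sim\mathcal N(0,I).
\end{equation}
Let $p_\theta$ be the density of $X_\theta$, and let $\E_\theta$ and
$\Pr_\theta$ refer to this law. The factor $\gamma$ makes the covariance move
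more slowly than the mean.

\paragraph{Regularization.}
To keep the Gaussians essentially inside $\X$, we use the known penalties
\[
 h_i(x_i)=M\dist\bigl(x_i,(1-2s)\X_i\bigr)^2,\qquad h(x)=\sum_ih_i(x_i),
\]
where $M$ is large and $s$ is small. Together with entropy, they form the
regularizer
\[
 \psi_\lambda(\theta)=\E_\theta h(X)-\lambda\log\det A_\theta .
\]

\paragraph{Estimating the auxiliary gradients.}
Suppose that the anchor is played and $(X,R)$ is observed. The estimate at an
auxiliary point $\theta$ is
\begin{equation}\label{eq:estimate}
 \widehat G(\theta)=\frac{p_\theta(X)}{p_0(X)}
 \bigl(R_i\nabla_{\theta_i}\log p_\theta(X)\bigr)_{i=1}^N .
\end{equation}
We replace it by zero if some player used the origin or if its norm exceeds a
threshold $\sigma$. The density ratio changes the distribution of all players
at once, which is where the observed actions are needed.

\paragraph{Recentering.}
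An epoch consists of $L$ stages of projected stochastic gradient steps. Each
stage ends by averaging its iterates. The next stage works in a smaller ball
around this average and adds a pull toward it. The strengths of the pulls
double as the radii halve. Consequently, the added terms stay small while the
iterates are located very precisely.

\paragraph{Parameters.}
Let $C_1,C_2,C_3$ be sufficiently large universal constants, chosen in this
order, with $C_3$ large enough that $L\le Z$ below. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
 Z=\frac{C_3dT}{\delta},\quad s=\frac1Z,\quad M=Z^{C_1},\quad
 L=\lceil C_2\log Z\rceil,\\
 \gamma=\frac1{Ld^{1/4}},\quad r=\frac1{L^2},\quad \sigma=Ld^{3/4},\quad
 \lambda_0=\frac{160\sigma}{\gamma^2r},\quad
 \kappa=\frac{\gamma r}{320\sqrt d}.
\end{gathered}
\end{equation}
The stage radii are $\rho_0=r$ and $\rho_j=2^{-j}r/L^2$ for $j\ge1$. At
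temperature $\lambda$, define
\begin{equation}\label{eq:epoch}
 m=\frac{\lambda\gamma^2}{20},\qquad b=2\sigma+\lambda,\qquad
 n=\left\lceil L^{10}\Bigl(\frac b{mr}\Bigr)^2\right\rceil .
\end{equation}
These will be the monotonicity modulus, a bound on the update directions, and
the length of a stage.

\begin{figure}[htbp]
\hrule\smallskip
\noindent\textbf{Algorithm 1. Gaussian path following}
\smallskip\hrule\small
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\textbf{Input:} Action sets, horizon $T$, and confidence $\delta$.\\
Set $\lambda=\lambda_0$, and let the anchor minimize
 $\E h(\mu+S\xi)-\lambda_0\log|\det S|$.\\
\textbf{repeat} (stopping after round $T$)\\
\>Compute $m,b,n$ by \eqref{eq:epoch}, and set $c_0=0$.\\
\>\textbf{for} $j=0,\ldots,L-1$ \textbf{do}\\
\>\>Let $\mathcal B_j=\{\theta:\|\theta-c_j\|\le\rho_j\}$ and $\theta^1=c_j$.\\
\>\>\textbf{for} $k=1,\ldots,n$ \textbf{do}\\
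\>\>\>Play $\widetilde P_{\mu,S}$ once and compute
 $\widehat G(\theta^k)$ by \eqref{eq:estimate}.\\
\>\>\>Set $\widehat V^k=\widehat G(\theta^k)+\nabla\psi_\lambda(\theta^k)
 +\sum_{l=1}^j2^{l-1}m(\theta^k-c_l)$.\\
\>\>\>Let $\theta^{k+1}$ be the projection of
 $\theta^k-\rho_j\widehat V^k/(b\sqrt n)$ onto $\mathcal B_j$.\\
\>\>Set $c_{j+1}=\frac1n\sum_{k=1}^n\theta^k$.\\
\>With $c_L=(u,U)$, set $(\mu,S)\leftarrow(\mu+Su,\,S(I+\gamma U))$ and
 $\lambda\leftarrow(1-\kappa)\lambda$.
\end{tabbing}
\hrule
\end{figure}

The strategies in Algorithm~1 are deterministic functions of the common
history. Its only nonelementary operations are the initial convex minimization
and the Gaussian integrals of the known function $h$. The proofs allow an error
of $\sigma$ in the initial gradient and of $Z^{-20}$ in $\nabla\psi_\lambda$.
Given projections onto the normalized sets $\X_i$, these operations can thus be
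carried out by Monte Carlo sampling in time polynomial in $d$, $T$, and
$1/\delta$.

\paragraph{Comparison with prior algorithms.}
\citet{hait} also play a regularized equilibrium for a whole epoch, but they
compute it from an estimate of the entire game. We never estimate the loss
functions. \citet{zhang} keeps density ratios under control by penalizing them
action by action. Here the curvature of the unknown loss plays that role, and
the entropy term widens each strategy until it meets enough curvature.

\section{Theoretical Guarantees and Analysis}\label{sec:theory}

\subsection{Last-iterate Guarantees}

Throughout, $C$ denotes a universal constant.

\begin{theorem}[Socially convex games]\label{thm:main}
Assume \eqref{eq:social}. With probability at least $1-\delta$, the profiles
played by Algorithm~1 satisfy
\[
 \Gap(P_t)\le\frac{C\,d^{21/8}}{\sqrt t}\log^{13}\!\frac{dT}{\delta}
 \qquad\text{for all }1\le t\le T.
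\]
The played profile changes at most $Cd^{3/4}\log^4(dT/\delta)$ times.
\end{theorem}

The number of players enters only through $d$, and the horizon only through
logarithms. In a two-player zero-sum game, the horizon can be removed by
restarting the algorithm and mixing its play with the output of the previous
run.

\begin{theorem}[Convex--concave games]\label{thm:anytime}
For two-player zero-sum convex--concave games, there is an algorithm that does
not take a horizon and satisfies, with probability at least $1-\delta$,
\[
 \Gap(P_t)\le\frac{C\,d^{21/8}}{\sqrt t}\log^{13}\!\frac{dt}{\delta}
 \qquad\text{for all }t\ge1.
\]
\end{theorem}

This version uses a public coin after each round to decide whether to keep the
observation. The actions are still drawn independently given the whole history,
including past coins.

The rate $t^{-1/2}$ cannot be improved, since telling $f_1=\varepsilon x_1$ from
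$f_1=-\varepsilon x_1$ on $[-1,1]^2$ takes $\Omega(\varepsilon^{-2})$
observations. Summing the bound gives a cumulative duality gap of
$\tO(d^{21/8}\sqrt T)$. Moreover, by Jensen's inequality, the pair of means of
$P_t$ has duality gap at most $\Gap(P_t)$. The players therefore always know a
pure approximate saddle point. They cannot, however, confine their play to such
points.

\begin{proposition}[Realized actions]\label{prop:pure}
Consider the zero-sum games $f_1(x,y)=(x-a)y/2$ on $[-1,1]^2$, for
$a\in[0,1/2]$, with payoffs in $\{-1,1\}$. Let $B(t)>0$. Suppose that in each of
these games, with probability at least $3/4$, an algorithm's realized pair
$(X_t,Y_t)$ has duality gap at most $B(t)$ for all $t$. Then
$\limsup_{t\to\infty}t^{1/4}B(t)>0$.
\end{proposition}

\subsection{Theoretical Analysis}\label{sec:analysis}

The proof maintains one invariant: the regularized gradient at the anchor is
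small. We show that the invariant implies good local geometry, that it implies
a small gap, and that an epoch restores it at the next temperature.
Appendix~\ref{app:proofs} contains the proofs.

We analyze a slightly smoothed game. Extend $f_i$ by zero outside $\X$, and
call the result $\bar f_i$. Let $g_i$ be the convolution of $\bar f_i$ with a
product of smooth one-dimensional bump densities, scaled to have support in
$\tau\Ball$, where $\tau=Z^{-30}$. For a given anchor, define
\[
 G(\theta)=\bigl(\nabla_{\theta_i}\E_\theta g_i(X)\bigr)_{i=1}^N,
 \qquad V_\lambda(\theta)=G(\theta)+\nabla\psi_\lambda(\theta).
\]
The anchor is \emph{$\lambda$-centered} if
\[
 1/Z\le\lambda\le\lambda_0\qquad\text{and}\qquad\|V_\lambda(0)\|\le mr/4.
\]
We write $\X^\circ=(1-s)\X$.

\begin{lemma}[Local geometry]\label{lem:geometry}
At a $\lambda$-centered anchor, the following hold on the ball
$\|\theta\|\le r$.
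\begin{enumerate}
\item[(i)] $\Pr_\theta(X\notin\X^\circ)\le M^{-1/4}$, and $\|S\|_F\le2d$.
\item[(ii)] $V_\lambda$ is $m$-strongly monotone:
$\langle V_\lambda(\theta)-V_\lambda(\theta'),\theta-\theta'\rangle
\ge m\|\theta-\theta'\|^2$.
\item[(iii)] $\nabla\psi_\lambda$ is $10\lambda$-Lipschitz, and $V_\lambda$ is
$M$-Lipschitz.
\end{enumerate}
\end{lemma}

Part (ii) is the central fact, and it does not follow from the regularizer
alone. Entropy supplies curvature in the covariance but does not depend on the
mean. Curvature in the mean comes from the penalized losses: the covariance
component of $V_\lambda(0)\approx0$ forces their averaged Hessians to be close
to $\lambda I$ in whitened coordinates.

A simultaneous change of mean and covariance could cancel this curvature, as
when a Gaussian is rescaled about the apex of a cone. We limit the cancellation
by using the symmetry of the fourth Hermite coefficients of the loss. It costs
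a factor $\tO(\sqrt d)$, which explains the choice
$\gamma^{-2}=L^2\sqrt d$.

\begin{lemma}[Gap bound]\label{lem:gap}
A $\lambda$-centered anchor satisfies
$\Gap(\widetilde P_{\mu,S})\le8d\min\{\lambda,1\}$.
\end{lemma}

By Lemma~\ref{lem:geometry}, each player has a nearby Gaussian that is exactly
stationary against the other players' anchor strategies. At that Gaussian, the
expected gradient is zero, and its expected inner product with the action is
$\lambda d_i$. Convexity turns these two identities into a comparison with
every deviation, however distant.

\begin{lemma}[Recentering]\label{lem:recenter}
Suppose that an epoch starts from a $\lambda$-centered anchor and that
$(1-\kappa)\lambda\ge1/Z$. With conditional probability at least $1-Le^{-L}$,
it returns a $(1-\kappa)\lambda$-centered anchor.
\end{lemma}

It remains to count rounds. An epoch lasts
$\tO(d^{5/2}/\min\{\lambda,1\}^2)$ rounds, and $\tO(d^{3/4})$ epochs halve the
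temperature. In round $t$, we therefore have
$\min\{\lambda,1\}=\tO(d^{13/8}/\sqrt t)$. Lemma~\ref{lem:gap} contributes one
more factor of $d$ and gives Theorem~\ref{thm:main}.

For Theorem~\ref{thm:anytime}, suppose that a profile with gap
$\cO(\varepsilon)$ is available. Each player can then afford to follow a
restarted run with probability $\alpha\approx\varepsilon/(d\min\{\lambda,1\})$.
Both do so with probability $\alpha^2$. An epoch is lengthened by
$\alpha^{-2}$, which makes it about as long as the last epoch of the run. Each
restart thus costs only a logarithmic factor.

\section{Related Work}\label{sec:related}

\paragraph{Last-iterate convergence.}
With exact gradients, smooth monotone games admit the rate $1/t$
\citep{caizheng}. For matrix games with bandit feedback and unobserved actions,
see \citet{cai23,cai25} and \citet{fiegelhard,fiegelopt}. With continuous
actions, payoff-based methods have been analyzed under strong monotonicity and
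smoothness \citep{bravo,ba}, for smooth monotone games \citep{dong}, and for
bilinear games \citep{maiti}. These methods are uncoupled and use less
information than ours, so our results do not replace them in their own model.
Our feedback model is that of \citet{hait} and \citet{zhang}, whose bounds
remain better in $d$ for matrix games. The use of an earlier solution as a
baseline in Theorem~\ref{thm:anytime} follows \citet{zhang}.
Proposition~\ref{prop:pure} adapts the two-point reasoning of
\citet{fiegelhard}.

\paragraph{Bandit convex optimization and Gaussian methods.}
For adversarial convex bandits, the best regret bounds we know of are
$\tO(d^{5/2}\sqrt T)$ without regard to computation \citep{lattimore} and
$\tO(d^{7/2}\sqrt T)$ in polynomial time \citep{fokkema}. Our last-iterate
exponent $21/8$ is smaller than the exponent that the latter gives for the time
average. Gaussians whose covariance follows the curvature of the loss are used
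by \citet{lg} and \citet{fokkema}.

Several other ingredients have close antecedents. Entropy-regularized equilibria
are the logit equilibria of \citet{mp}, and cooling a distribution over a convex
body is the annealing method of \citet{kv}. Convexity in the location and scale
of a Gaussian is familiar from variational inference \citep{challis}.
\citet{resque} reweight Gaussian samples to optimize over a small ball.
Recursive regularization is due to \citet{allenzhu}, and \citet{chenluo}
extended it to minimax problems.

\section{Conclusion}\label{sec:conclusion}

When actions are observed, convexity and boundedness are enough for the played
strategies of a zero-sum game to approach equilibrium at the optimal rate in
$t$. Over a given horizon, the same holds in socially convex games. Two
questions remain. The first is the optimal power of $d$, for which
single-player problems give lower bounds of order $d/\sqrt t$ \citep{shamir}.
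The second is whether the result extends to all monotone games. Our proof uses
the fact that the curvature of the game dominates the players' individual
curvatures, and monotonicity alone does not imply this.

\clearpage
\appendix
\section{Proofs of the theoretical guarantees}\label{app:proofs}

A quantity is \emph{negligible} if its norm is $\cO(Z^{-20})$, and we denote
such quantities by $\mathrm{negl}$. Exponents in $Z^{\cO(1)}$ are absolute and
do not depend on $C_1,C_2,C_3$. By the order in which these constants are
chosen, terms of the forms
\[
 Z^{\cO(1)}M^{-1/8}\qquad\text{and}\qquad Z^{\cO(1)}M\,2^{-L/2}
\]
are negligible. We may also assume that $L$ and $Z$ exceed any fixed absolute
constant. Note that $\lambda_0\le Z^8$, and that $mr/L^4\ge Z^{-11}$ whenever
$\lambda\ge1/Z$.

\subsection{The smoothed game and Gaussian estimates}

Let $F_i=g_i+h_i$ and $v=(\nabla_{x_i}F_i)_{i=1}^N$. The function $h$ is convex
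with a $2M$-Lipschitz gradient. Hence $v$ is Lipschitz and has a Jacobian $J$
almost everywhere. Let $H$ be the block diagonal part of $J$, so that its
$i$th block is $\nabla^2_{x_i}F_i$. Write
$\chi(x)=\mathbf 1\{x\notin\X^\circ\}$.

\begin{lemma}[Smoothed game]\label{lem:smooth}
There is $K=Z^{\cO(1)}$ with the following properties.
\begin{enumerate}
\item[(i)] $|g_i|\le1$ and $|g_i-\bar f_i|\le8\tau/s+2\chi$. On $\X^\circ$,
the function $g_i$ is convex in $x_i$.
\item[(ii)] The field $(\nabla_{x_i}g_i)_i$ vanishes outside $2d\Ball$. This
field and its Jacobian have norm at most $K$.
\item[(iii)] Almost everywhere, $\|H\|\le3M$ and
\[
 H+K\chi I\succeq\nabla^2h\succeq0,\qquad J+J^\top\succeq H-K\chi I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Ball\subseteq\X$, every point of $(1-s/2)\X$ is the center of a ball of
radius $s/2$ contained in $\X$. On that set, boundedness and \eqref{eq:social}
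make $f_i$ $(4/s)$-Lipschitz in $x_i$ and in $x_{-i}$. This gives the
approximation in (i). Near $\X^\circ$, the game $(g_i)$ is an average of
translates of $(f_i)$, so it satisfies \eqref{eq:social} there. Part (ii)
follows by differentiating the kernel. We take $K$ to be at least three times
the supremum norm of the Jacobian in (ii).

For (iii), first omit the penalties. Let $E_i$ be the Hessian of $g_i$ with its
$i$th block row and block column set to zero. Comparing blocks gives
\[
 J+J^\top-H=\nabla^2\sum_ig_i-\sum_iE_i .
\]
On $\X^\circ$, the first term is positive semidefinite, each $E_i$ is negative
semidefinite, and $H\succeq0$. Elsewhere, both $H$ and $J+J^\top-H$ have norm at
most $K$. Restoring the penalties adds $\nabla^2h$ to both matrices, and
$0\preceq\nabla^2h\preceq2MI$.
\end{proof}

We use Gaussian hypercontractivity in the following form
\citep[Chapter~5]{janson}. If $q$ is a polynomial of degree at most two in a
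standard Gaussian vector, then $\|q\|_p\le(p-1)\|q\|_2$ for $p\ge2$. Markov's
inequality with $p=L$ gives
\begin{equation}\label{eq:tail}
 \Pr\bigl(|q|>3L\|q\|_2\bigr)\le e^{-L}.
\end{equation}

\begin{lemma}[Nearby Gaussians]\label{lem:gauss}
Fix any anchor and any $\|\theta\|\le r$.
\begin{enumerate}
\item[(i)] The event $p_\theta(X)/p_0(X)\notin[1/2,2]$ has probability at most
$e^{-L}$ under both $\Pr_0$ and $\Pr_\theta$. Consequently, for bounded
measurable $\phi\ge0$,
\begin{equation}\label{eq:transfer}
 \tfrac12\E_0\phi-e^{-L}\sup\phi\le\E_\theta\phi\le2\E_0\phi+e^{-L}\sup\phi .
\end{equation}
\item[(ii)] $\E_\theta\|\nabla_\theta\log p_\theta\|^2\le\sigma^2$ and
$\Pr_\theta(\|\nabla_\theta\log p_\theta\|>\sigma/2)\le e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=A_\theta$. At $X=X_\theta$,
\[
 \log\frac{p_\theta}{p_0}
 =\frac{\xi^\top(A^2-I)\xi-\tr(A^2-I)}2+u^\top A\xi
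 +\Bigl[\frac{\|u\|^2+\tr(A^2-I)}2-\log\det A\Bigr].
\]
Since $\|A-I\|_F\le r$, the bracket is $\cO(r^2)$ and the other terms have
$L^2$ norm $\cO(r)$. As $Lr=1/L$, inequality \eqref{eq:tail} proves (i) under
$\Pr_\theta$. Under $\Pr_0$, apply the same calculation to
$\log(p_0/p_\theta)$, with $(u,A)$ replaced by $(-A^{-1}u,A^{-1})$.

The mean component of $\nabla_\theta\log p_\theta$ is $A^{-1}\xi$. Its
covariance component is the block diagonal part of
$\gamma\sym(A^{-1}(\xi\xi^\top-I))$. Therefore
\[
 \|\nabla_\theta\log p_\theta\|\le2\|\xi\|+2\gamma\bigl(\|\xi\|^2+\sqrt d\bigr).
\]
This gives the second moment bound. Except with probability $e^{-L}$, we have
$\|\xi\|^2\le4dL$. The right side is then at most
$4\sqrt{dL}+10d^{3/4}\le\sigma/2$.
\end{proof}

Differentiating the density gives
$G_i(\theta)=\E_\theta[g_i\nabla_{\theta_i}\log p_\theta]$. Hence, at every
anchor,
\begin{equation}\label{eq:Gbound}
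 \|G(\theta)\|\le\sigma\qquad\text{for }\|\theta\|\le r.
\end{equation}

\subsection{Local geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Differentiate \eqref{eq:chart} under the expectation and apply Gaussian
integration by parts. Because $S$ is block diagonal, this yields
\[
 V_\lambda(0)=\Bigl(S^\top\E_0v,\ \
 \gamma\bigl(S^\top(\E_0H)S-\lambda I\bigr)\Bigr).
\]
Since $mr/4\le\gamma\lambda/2$, a centered anchor satisfies
\begin{equation}\label{eq:center}
 \|S^\top\E_0v\|\le\lambda,\qquad
 \frac\lambda2I\preceq S^\top(\E_0H)S\preceq\frac{3\lambda}2I .
\end{equation}

\emph{Step 1: mass outside $\X^\circ$.}
The lower bound in \eqref{eq:center} and $\|H\|\le3M$ imply
$\|S^{-1}\|\le\sqrt{6M/\lambda}$. Thus $\|\E_0v\|\le\sqrt{6M\lambda}$, and
\[
 \E_0\langle v(X),X\rangle
 =\langle\E_0v,\mu\rangle+\tr\bigl(S^\top(\E_0H)S\bigr)
 \le\sqrt{6M\lambda}\,\|\mu\|+2\lambda d .
\]
On the other hand, convexity of $h$, $h(0)=0$, and Lemma~\ref{lem:smooth}(ii)
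give $\langle v(x),x\rangle\ge h(x)-2Kd$. Put
$\Delta^2=\E_0\dist(X,(1-2s)\X)^2=\E_0h/M$. Then
$\|\mu\|^2+\|S\|_F^2=\E_0\|X\|^2\le(d+\Delta)^2$, so
\[
 M\Delta^2\le\sqrt{6M\lambda}\,(d+\Delta)+2\lambda d+2Kd .
\]
It follows that $\Delta^2\le Z^{\cO(1)}M^{-1/2}$, and in particular
$\|S\|_F\le2d$. A point outside $\X^\circ$ has distance at least $s$ from
$(1-2s)\X$. Markov's inequality and \eqref{eq:transfer} now give
$\E_\theta\chi\le2\Delta^2/s^2+e^{-L}\le M^{-1/4}$. This proves (i).

\emph{Step 2: the derivative of $V_\lambda$.}
Fix $\|\theta\|\le r$ and a direction $\zeta=(a,B)$ of norm one. Let
$A=A_\theta$, whose eigenvalues lie in $[0.99,1.01]$. The derivative of
$X_\theta$ in direction $\zeta$ is
\[
 w=S(a+\gamma B\xi)=SA(a'+B'\xi),\qquad a'=A^{-1}a,\quad B'=\gamma A^{-1}B .
\]
Since $v$ is Lipschitz and $X_\theta$ has a density, dominated convergence
gives
\begin{equation}\label{eq:derivative}
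 \langle\zeta,DV_\lambda(\theta)\zeta\rangle
 =\E[w^\top J(X_\theta)w]+\lambda\gamma^2\tr(A^{-1}BA^{-1}B).
\end{equation}
The trace lies between $0.9\|B\|_F^2$ and $1.1\|B\|_F^2$. Define the block
diagonal random matrices
\[
 W=(SA)^\top H(X_\theta)SA,\qquad
 W^+=W+K\chi(X_\theta)(SA)^\top SA\succeq0 .
\]
For a random vector $y$, put $Q(y)=\E[y^\top W^+y]$. By (i) and
Cauchy--Schwarz, exchanging $W$ and $W^+$ changes each expectation below by a
negligible amount. Lemma~\ref{lem:smooth}(iii) therefore gives
\begin{equation}\label{eq:JtoQ}
 \E[w^\top Jw]\ge\tfrac12Q(a'+B'\xi)-\mathrm{negl}.
\end{equation}

\emph{Step 3: curvature in the mean.}
Apply \eqref{eq:transfer} to
$\phi(x)=(Sa)^\top(H(x)+K\chi(x)I)Sa$, which lies in $[0,16Md^2]$ almost
everywhere. Together with \eqref{eq:center}, this gives
\begin{equation}\label{eq:mean}
 \tfrac14\lambda\|a\|^2-\mathrm{negl}\le Q(a')\le3\lambda\|a\|^2+\mathrm{negl}.
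\end{equation}
As this holds for every $\|a\|\le1$, we also have $\E W^+\preceq4\lambda I$.

\emph{Step 4: curvature in the covariance.}
The block $W_i$ is the Hessian in $\xi_i$ of the function
$\xi\mapsto F_i(X_\theta)$. Let $j,k,l,o$ be coordinates of player $i$. Two
integrations by parts show that
\[
 \E\bigl[W_{jk}(\xi_l\xi_o-\mathbf 1\{l=o\})\bigr]
\]
equals the expectation of $F_i(X_\theta)$ times the Hermite polynomial with
indices $j,k,l,o$. It is therefore symmetric in all four indices. Multiply it by
$B'_{jl}B'_{ko}$, sum over the indices, and use the symmetry to exchange $k$ and
$l$. With $q_i=\xi_i^\top B_i'\xi_i-\tr B_i'$, the result is
\begin{equation}\label{eq:hermite}
 \E\bigl[(B_i'\xi_i)^\top W_iB_i'\xi_i\bigr]
 =\tr\bigl(B_i'^\top(\E W_i)B_i'\bigr)+\E\bigl[q_i\tr(B_i'W_i)\bigr].
\end{equation}
We have $\|q_i\|_2\le\sqrt2\|B_i'\|_F$. By \eqref{eq:tail},
$|q_i|\le5L\|B_i'\|_F$ outside an event of probability $e^{-L}$. That event
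contributes a negligible amount, because $\|W\|\le Z^{\cO(1)}M$. Writing
$|\cdot|$ also for the matrix absolute value, positivity of $W_i^+$ gives
\[
 \E\bigl|\tr(B_i'W_i^+)\bigr|\le\tr\bigl(|\sym B_i'|\,\E W_i^+\bigr)
 \le4\lambda\sqrt d\,\|B_i'\|_F .
\]
Sum \eqref{eq:hermite} over the players and use $\gamma^{-2}=L^2\sqrt d$:
\begin{equation}\label{eq:cov}
 Q(B'\xi)\le24\lambda L\sqrt d\,\|B'\|_F^2+\mathrm{negl}
 \le\lambda\|B\|_F^2+\mathrm{negl}.
\end{equation}

\emph{Step 5: combining the bounds.}
Since $Q$ is a nonnegative quadratic form and $\gamma\le1$,
\[
 Q(a'+B'\xi)\ge\gamma^2Q(a'+B'\xi)
 \ge\gamma^2\bigl(\tfrac12Q(a')-Q(B'\xi)\bigr).
\]
Substituting \eqref{eq:JtoQ}, \eqref{eq:mean}, and \eqref{eq:cov} into
\eqref{eq:derivative} yields
\[
 \langle\zeta,DV_\lambda(\theta)\zeta\rangle
 \ge\lambda\gamma^2\Bigl(\frac{\|a\|^2}{16}+0.4\|B\|_F^2\Bigr)-\mathrm{negl}
 \ge\frac{\lambda\gamma^2}{20}=m .
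\]
Integrating along segments proves (ii).

Finally, $0\preceq\nabla^2h\preceq H+K\chi I$ implies
\[
 0\le\langle\zeta,\nabla^2\psi_\lambda(\theta)\zeta\rangle
 \le2Q(a')+2Q(B'\xi)+1.1\lambda\gamma^2\le10\lambda .
\]
By Lemma~\ref{lem:smooth}(ii), $\|DG\|\le K\|S\|^2\le4Kd^2$. Since
$10\lambda+4Kd^2\le M$, part (iii) follows.
\end{proof}

\subsection{Gap at a centered anchor}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix a player $i$, and keep the other players' parameters at zero. The function
\[
 \Psi_i(\theta_i)=\E_{(\theta_i,0)}F_i-\lambda\log\det(I+\gamma U_i)
\]
has gradient equal to the $i$th block of $V_\lambda(\theta_i,0)$. It is
$m$-strongly convex on $\|\theta_i\|\le r$, and its gradient at zero has norm at
most $mr/4$. Its minimizer $\hat\theta_i$ on this ball therefore has norm at
most $r/4$ and is a stationary point. Moreover,
$\Psi_i(0)-\Psi_i(\hat\theta_i)\le mr^2/16\le\lambda$. Put
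$\hat\theta=(\hat\theta_i,0)$. The log-determinant has absolute value at most
$d_i$, and $h_i\ge0$, so
\begin{equation}\label{eq:response}
 \E_0g_i\le\E_0F_i\le\E_{\hat\theta}F_i+2\lambda d_i .
\end{equation}

Stationarity in the mean says that $\E_{\hat\theta}v_i=0$. Pairing the
covariance gradient with $\hat A_i=I+\gamma\hat U_i$ gives
$\E\langle v_i(X_{\hat\theta}),S_i\hat A_i\xi_i\rangle=\lambda d_i$. Hence, for
every $z$,
\[
 \E_{\hat\theta}\langle v_i(X),X_i-z\rangle=\lambda d_i .
\]
Take $z\in(1-2s)\X_i$, so that $h_i(z)=0$. Convexity of $h_i$ and
Lemma~\ref{lem:smooth}(i)--(ii) give, for all $x$,
\[
 F_i(x)-g_i(z,x_{-i})\le\langle v_i(x),x_i-z\rangle+(2+3Kd)\chi(x).
\]
Take expectations under $\hat\theta$, and use
Lemma~\ref{lem:geometry}(i) and \eqref{eq:response}:
\[
 \E_0g_i(X)-\E_0g_i(z,X_{-i})\le3\lambda d_i+\mathrm{negl}.
\]
By Lemmas~\ref{lem:geometry}(i) and~\ref{lem:smooth}(i), replacing $g_i$ by
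$f_i$ and the Gaussian by $\widetilde P_{\mu,S}$ changes the left side
negligibly. For an arbitrary $z\in\X_i$, convexity gives
$f_i((1-2s)z,x_{-i})\le f_i(z,x_{-i})+4s$. Since $s\le\lambda$, player $i$ gains
at most $8\lambda d_i$ by deviating. Summing over the players, and using also
$\Gap\le2N\le2d$, completes the proof.
\end{proof}

\subsection{Recentering}

\begin{proof}[Proof of Lemma~\ref{lem:recenter}]
We condition on the history at the start of the epoch.

\emph{Step 1: bias.}
Fix $\|\theta\|\le r$. Where no player uses the origin, the played profile has
density $p_0$ on $\X$. Without the threshold $\sigma$, the $i$th block of
\eqref{eq:estimate} thus has conditional mean
$\E_\theta[\bar f_i\nabla_{\theta_i}\log p_\theta]$. The threshold matters only
if $p_\theta/p_0>2$ or $\|\nabla_\theta\log p_\theta\|>\sigma/2$.
Lemmas~\ref{lem:gauss}, \ref{lem:smooth}(i), and~\ref{lem:geometry}(i), with
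Cauchy--Schwarz, give
\[
 \|\E\widehat G(\theta)-G(\theta)\|
 \le\sigma\bigl(\sqrt2e^{-L/2}+8\tau/s+2M^{-1/8}\bigr)=\mathrm{negl}.
\]

\emph{Step 2: the stage problems.}
Define
\[
 V^{(j)}(\theta)=V_\lambda(\theta)+\sum_{l=1}^j2^{l-1}m(\theta-c_l).
\]
This operator is $2^jm$-strongly monotone on $\mathcal B_0$. Let $z_j$ be the
solution of its variational inequality there, that is,
$\langle V^{(j)}(z_j),z_j-\theta\rangle\le0$ for all $\theta\in\mathcal B_0$.
We prove by induction that, except with probability $e^{-L}$ per stage,
\begin{equation}\label{eq:induction}
 z_j\in\mathcal B_j\subseteq\mathcal B_0,\qquad V^{(j)}(z_j)=0,\qquad
 \|c_{j+1}-z_j\|\le\rho_{j+1}.
\end{equation}

For $j=0$, testing the inequality at $\theta=0$ gives
$m\|z_0\|^2\le\|V_\lambda(0)\|\|z_0\|$. Hence $\|z_0\|\le r/4$, so $z_0$ is
interior and is a zero.

Now let $j\ge1$. Since $c_{l+1}\in\mathcal B_l$, every $\theta\in\mathcal B_j$
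satisfies $\|\theta-c_l\|\le2\rho_l$ for $1\le l\le j$. Thus
$\|\theta\|\le r/4+3\rho_1\le r/2$, and
\begin{equation}\label{eq:pulls}
 \|V^{(j)}(\theta)-V_\lambda(\theta)\|\le\sum_{l=1}^j2^lm\rho_l\le\frac{mr}L .
\end{equation}
Test the inequality for $z_j$ at $z_{j-1}$. Because $V^{(j-1)}$ is monotone and
vanishes at $z_{j-1}$, we get $\langle z_j-c_j,z_j-z_{j-1}\rangle\le0$. This
implies $\|z_j-c_j\|\le\|z_{j-1}-c_j\|\le\rho_j$. Again $z_j$ is interior to
$\mathcal B_0$ and is a zero.

\emph{Step 3: accuracy of a stage.}
By \eqref{eq:Gbound} and Lemma~\ref{lem:geometry}(iii),
$\|\nabla\psi_\lambda\|\le\sigma+mr/4+10\lambda r$ on $\mathcal B_0$. With
\eqref{eq:pulls}, this shows that $\|\widehat V^k\|\le b$. Telescoping
$\|\theta^k-z_j\|^2$ over the projected steps gives
\[
 \sum_{k=1}^n\langle\widehat V^k,\theta^k-z_j\rangle\le\rho_jb\sqrt n .
\]
Each summand differs from its conditional mean by at most $4\sigma\rho_j$. By
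Azuma's inequality and Step~1, with probability at least $1-e^{-L}$,
\[
 \frac1n\sum_{k=1}^n\langle V^{(j)}(\theta^k),\theta^k-z_j\rangle
 \le\rho_j\bigl(4b\sqrt{L/n}+\mathrm{negl}\bigr)\le\frac{\rho_jmr}{4L^4}.
\]
Strong monotonicity and Jensen's inequality bound the left side from below by
$2^jm\|c_{j+1}-z_j\|^2$. For every $j\ge0$, we have
$2^{-j}\rho_jr/(4L^4)\le\rho_{j+1}^2$. This completes the proof of
\eqref{eq:induction}.

Applying \eqref{eq:pulls} at $z_{L-1}$ and using the Lipschitz bound for
$V_\lambda$, we conclude that
\begin{equation}\label{eq:residual}
 \|V_\lambda(c_L)\|\le mr/L+M\rho_L\le mr/32 .
\end{equation}

\emph{Step 4: the new anchor and temperature.}
Let $c_L=(u,U)$ and $A=I+\gamma U$. The Gaussian with coordinates $(u',U')$ at
the new anchor has old coordinates $(\tilde u,\tilde U)$ given by
\[
 \tilde u=u+Au',\qquad(I+\gamma\tilde U)^2=A(I+\gamma U')^2A .
\]
At $(u',U')=0$, the differential of this map satisfies
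$\mathrm d\tilde u=A\,\mathrm du'$ and
$A\,\mathrm d\tilde U+\mathrm d\tilde U\,A=2A\,\mathrm dU'A$. In an eigenbasis
of $A$, the second equation multiplies each entry of $\mathrm dU'$ by the
harmonic mean of two eigenvalues. The differential therefore has norm at most
$\|A\|\le2$.

The map acts separately on each player, and the two log-determinants differ by
a constant. By the chain rule and \eqref{eq:residual}, the new anchor satisfies
$\|V_\lambda(0)\|\le mr/16$. Lowering the temperature adds
$(0,\gamma\kappa\lambda I)$, whose norm is
$\gamma\kappa\lambda\sqrt d=mr/16$. The total is at most
$mr/8\le(1-\kappa)mr/4$, which is the threshold at the new temperature.
\end{proof}

\subsection{The global guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initial objective has a minimizer, because $h$ is nonnegative and grows
quadratically. There $\nabla\psi_{\lambda_0}(0)=0$. By \eqref{eq:Gbound},
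$\|V_{\lambda_0}(0)\|\le\sigma=mr/8$, so the first anchor is centered.

An epoch at temperature $\lambda$ lasts at least $\lambda^{-2}$ rounds. Every
epoch that starts by round $T$ therefore has
$\lambda\ge1/(2\sqrt T)\ge1/Z$. By Lemma~\ref{lem:recenter}, all their anchors
are centered with probability at least $1-TLe^{-L}\ge1-\delta$.

We have $\kappa^{-1}=320L^3d^{3/4}$. The number of epochs is thus
$\cO(L/\kappa)=\cO(L^4d^{3/4})$, which bounds the number of strategy changes.
By \eqref{eq:parameters} and \eqref{eq:epoch}, the length of an epoch is
\begin{equation}\label{eq:length}
 Ln=\cO\!\left(\frac{L^{21}d^{5/2}}{\min\{\lambda,1\}^2}\right).
\end{equation}
If round $t$ has temperature $\lambda$, all earlier temperatures are at least
as large, so $t=\cO(L^{25}d^{13/4}/\min\{\lambda,1\}^2)$.
Lemma~\ref{lem:gap} gives
\[
 \Gap(P_t)\le8d\min\{\lambda,1\}
 =\cO\!\left(\frac{L^{25/2}d^{21/8}}{\sqrt t}\right).\qedhere
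\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Let $\varepsilon_j=2^{1-j}$. Phase $j\ge1$ starts from a baseline profile with
gap at most $\varepsilon_{j-1}$. For $j=1$, both players' baseline is the
origin.

The phase runs Algorithm~1 with confidence $\delta_j=2^{-j-1}\delta$ and horizon
$T_j=\lceil(C_4d2^j/\delta)^7\rceil$, where $C_4$ is a large universal constant.
The corresponding parameter $L$ is $L_j=\cO(\log(d/\delta)+j)$. The run stops at
the first anchor whose temperature satisfies $8d\lambda\le\varepsilon_j$, and
the profile of that anchor becomes the next baseline. By the preceding proof,
this takes $\cO(L_j^{25}d^{21/4}/\varepsilon_j^2)<T_j$ observations. Except with
probability $\delta_j$, all anchors are centered, and Lemma~\ref{lem:gap} shows
that the new baseline has gap at most $\varepsilon_j$.

We supply the observations as follows. Suppose that the run asks for
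$\widetilde P=\widetilde P_{\mu,S}$ at temperature $\lambda$. Put
\[
 \alpha=\frac{\varepsilon_j}{8d\min\{\lambda,1\}}\le1 .
\]
Each player independently uses $\widetilde P_i$ with probability $\alpha$ and
its baseline otherwise. Call the resulting product distribution $P$. Convexity
of the duality gap and Lemma~\ref{lem:gap} give
$\Gap(P)\le\varepsilon_{j-1}+\varepsilon_j=3\varepsilon_j$.

After seeing $X$, pass the observation to the run with probability
$\alpha^2(\mathrm d\widetilde P/\mathrm dP)(X)$. This is at most one because
$P\ge\alpha^2\widetilde P$. Each round is passed on with conditional probability
exactly $\alpha^2$, and its action profile then has law $\widetilde P$. The
decision uses only $X$ and an independent coin, so the payoff remains
conditionally unbiased. The run therefore sees the feedback of
Section~\ref{sec:prelim}.

By a Chernoff bound, an epoch takes at most $\lceil2L_jn/\alpha^2\rceil$ actual
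rounds, except with probability $e^{-L_j}$. By \eqref{eq:length}, this number is
$\cO(L_j^{21}d^{9/2}/\varepsilon_j^2)$ at every temperature. Except with a
further probability $\delta_j$, the phase thus lasts
$\cO(L_j^{25}d^{21/4}/\varepsilon_j^2)$ rounds. The failure probabilities sum to
at most $\sum_{j\ge1}2\delta_j=\delta$.

If round $t$ lies in phase $j$, summing the phase lengths gives
$t=\cO(L_j^{25}d^{21/4}/\varepsilon_j^2)$. For $j\ge2$, the last epoch of phase
$j-1$ has $\lambda\le\varepsilon_{j-1}$ and lasts at least
$\varepsilon_{j-1}^{-2}$ rounds. Hence $j=\cO(1+\log t)$ and
$L_j=\cO(\log(dt/\delta))$. Solving for $\varepsilon_j$ in
$\Gap(P_t)\le3\varepsilon_j$ proves the theorem.
\end{proof}

\section{The gap of the realized actions}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
In the game with parameter $a$, the duality gap of a point $(x,y)$ is
\[
 \tfrac12\bigl(|x-a|+|y|+ay\bigr).
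\]
Suppose that $B(t)=o(t^{-1/4})$. For large $T$, compare the parameters $0$ and
$a=5B(T)\le1/2$. Let $E$ be the event that $|Y_t|\le2B(t)$ for all $t<T$ and
$|X_T|\le2B(T)$. The guarantee gives $\Pr_0(E)\ge3/4$. On $E$, the gap at round
$T$ in game $a$ is at least $3B(T)/2$, so $\Pr_a(E)\le1/4$.

Stop the interaction, before the payoff is revealed, at round $T$ or at the
first round with $|Y_t|>2B(t)$. The stopped transcript determines $E$. Each
payoff in it has mean in $[-3/4,3/4]$ under both games, and the two means
differ by at most $aB(t)$. Its contribution to the relative entropy is
therefore at most $3a^2B(t)^2$. The chain rule and Pinsker's inequality give
\[
 \frac12\le75\,B(T)^2\sum_{t<T}B(t)^2 .
\]
The right side tends to zero, which is a contradiction.
\end{proof}

\end{document}
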